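# Differentially Private Sampling with $k$-wise Independent Draws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simple random sampling with replacement is $\epsilon$-differentially private only if every cell of a population receives about $m/\epsilon$ dummies, where $m$ is the sample size. Overdispersed sampling can do with far fewer, but it invalidates the usual variance formulae. This article asks how many dummies are needed when any $k$ of the $m$ draws must remain exactly independent. If the sampling fraction is at most a constant $\rho<\epsilon$, then one number of dummies per cell suffices for all sample sizes, population sizes and numbers of cells. For fixed $k$, the least such number tends to $1/(\exp(\epsilon/k)-1)$ as $\rho\to0$. For fixed $\rho$ and $k\to\infty$, the least number among designs that ignore attributes is asymptotic to $k/(\epsilon-2\rho)$ if $\rho\le\epsilon/4$, and to $k/\{2(\sqrt\epsilon-\sqrt\rho)^2\}$ if $\epsilon/4\le\rho<\epsilon$. Mechanisms that inspect attributes cannot improve the first limit, nor the second when $\rho\le\epsilon/6$. Both limits are attained by overwriting a part of a simple random sample with dummies.

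*Keywords: Confidentiality, Limited independence, Moment problem, Synthetic data*

## 1 Introduction

Users of published microdata tend to analyze a file as if it were a simple random sample. An agency therefore has good reason to publish a file for which this practice is right, provided that the respondents remain protected.

Hoshino (2023) examines sampling under differential privacy (Dwork et al., 2006). Each cell of a population receives $\gamma$ dummies, and $m$ records are drawn from the enlarged population. Independent draws are $\epsilon$-differentially private exactly when $\gamma\ge1/(\exp(\epsilon/m)-1)$, which is about $m/\epsilon$. The Dirichlet-multinomial sampling of Machanavajjhala et al. (2008) also needs dummies proportional to $m$. Hoshino then explores dependent draws through the Bell polynomial distribution (BPD) of Hoshino (2021), and finds that quasi-multinomial sampling needs only a bounded $\gamma$ when $\epsilon>1$.

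However, this dependence is already visible in pairs of records. Every BPD other than the multinomial inflates the variance of a sample frequency. Thus only two extremes are understood: fully independent draws, and draws that are merely correct one at a time.

We study the range between them by requiring any $k$ draws to be exactly independent. With $k=2$, sample means and proportions have their textbook variances. With $k=4$, Pearson's statistic for specified cell probabilities has its textbook mean and variance. Is the price of such a guarantee governed by $m$ or by $k$?

It is governed by $k$, as long as the sampling fraction is at most a constant $\rho<\epsilon$. As $\rho\to0$, the threshold is Hoshino's with $k$ in place of $m$. For every fixed $\rho$, we determine the number of dummies per unit of $k$ as $k\to\infty$, among all designs that select units without looking at their attributes. The answer changes its form at $\rho=\epsilon/4$ and diverges at $\rho=\epsilon$. For $\rho\le\epsilon/6$, it is also the answer among all mechanisms.

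Private sampling from an unknown distribution is studied by Raskhodnikova et al. (2021) for one draw and by Cheu and Nayak (2024) for many. The effect of allowing dependent draws is examined by Zare Moayedi et al. (2026) for Gaussian data, and by Asoodeh (2026) under local privacy. These works measure error in total variation, whereas we require exact $k$-dimensional marginals under pure differential privacy. To our knowledge, this requirement has not been studied for $1<k<m$.

The closest mechanism is due to Murakami et al. (2025), who obtain pure differential privacy from Bernoulli sampling and geometrically distributed numbers of dummies. We borrow the geometric tail. Their output has a random size and does not have multinomial moments, so our task is to insert such a tail without disturbing $k$ moments. For this we use the known link between $k$-wise independence and the moment problem (see Peled et al., 2011), and the method of Mhaskar and Saff (1985) for bounding weighted polynomials.

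Section 2 fixes the notation and states the problem. Section 3 introduces sampling by overwriting and gives conditions for its privacy. Section 4 determines the minimum dummies and presents a numerical example. Section 5 discusses the scope of the results. Proofs are given in the Appendix.

## 2 Preliminaries

We write $\mathbb N_0$ for the set of nonnegative integers, $[n]=\{1,\dots,n\}$, $(x)_a=x(x-1)\cdots(x-a+1)$ and $x_+=\max(x,0)$. The set of real polynomials of degree at most $k$ is denoted by $\Pi_k$.

### 2.1 Differential privacy

A population of $n$ individuals in $J\ge2$ cells is a map $\sigma:[n]\to[J]$, and $n_j$ is the frequency of the $j$th cell. A *mask* publishes a random sequence of records $Y=(Y_1,\dots,Y_m)\in[J]^m$, whose law may depend on $\sigma$ in any way. The sample frequencies are $\vec m=(m_1,\dots,m_J)$. The sizes $m,n,J$ are public.

**Definition 1** *Let $\epsilon>0$. A mask is $\epsilon$-differentially private ($\epsilon$-DP) if*

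$$\mathrm P(Y=y;\sigma)\le e^{\epsilon}\,\mathrm P(Y=y;\sigma')\tag{1}$$

*for all $y$ and all $\sigma,\sigma'$ that differ in the cell of one individual.*

A mask that maps population frequencies to sample frequencies, as in Hoshino (2023), is covered by listing its records in random order.

Each cell receives a dummy of weight $\gamma>0$, which need not be an integer. Put

$$N=n+J\gamma,\qquad \pi_j=\frac{n_j+\gamma}{N}.$$

Multinomial sampling draws the $m$ records independently from $\pi=(\pi_1,\dots,\pi_J)$.

**Proposition 1 (Hoshino, 2023, Theorem 2)** *Multinomial sampling is $\epsilon$-DP if and only if*

$$\gamma\ge\frac1{\exp(\epsilon/m)-1}.\tag{2}$$

### 2.2 Sampling of order $k$

Let $k$ be a positive integer. Below, "any $k$" means all of them when $m<k$.

**Definition 2** *A mask has order $k$ if, for every population, any $k$ of its records are independent with law $\pi$.*

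Under a mask of order $k$, every polynomial in $\vec m$ of total degree at most $k$ has its multinomial expectation. BPD sampling has order one. By the variance formula of Hoshino (2021), it has order two only when it is multinomial.

Sampling in the usual sense selects units without looking at their attributes. We call the $n$ individuals and the $J$ dummies *units*.

**Definition 3** *A design is a random sequence of units $(Z_1,\dots,Z_m)$ whose law does not depend on $\sigma$. It publishes the cell of $Z_s$ as $Y_s$. It has order $k$ if any $k$ of the $Z_s$ are independent, each being a given individual with probability $1/N$ and a given dummy with probability $\gamma/N$.*

For $\rho>0$, let $\Gamma_k(\epsilon,\rho)$ be the infimum of those $\gamma$ for which an $\epsilon$-DP design of order $k$ exists for **all** $n$, $J$ and $m\le\rho n$. It is infinite if there is no such $\gamma$. Define $\Gamma_k^*(\epsilon,\rho)$ in the same way with masks in place of designs. Then $\Gamma_k^*\le\Gamma_k$, and both are nondecreasing in $k$ and $\rho$.

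## 3 Theory of Sampling by Overwriting

### 3.1 Overwriting a simple random sample

Multinomial sampling is expensive because of the upper tail of a sample frequency. A very large $m_j$ is much better explained by one more individual than by the dummy. We therefore let each dummy occasionally occupy many records.

Let $b_p(x)=\binom mx p^x(1-p)^{m-x}$. A positive function $r$ on $\{0,\dots,m\}$ is called a *tilt of order $k$* for $p$ if

$$\sum_{x=0}^m f(x)r(x)b_p(x)=\sum_{x=0}^m f(x)b_p(x),\qquad f\in\Pi_k.\tag{3}$$

In particular, $rb_p$ is a probability function. Fix $\zeta\in[0,1)$, and put

$$N_j=n+J\zeta\gamma+j(1-\zeta)\gamma,\qquad p_j=\frac{(1-\zeta)\gamma}{N_j},\qquad o_j=\frac{p_j}{1-p_j}=\frac{(1-\zeta)\gamma}{N_{j-1}}.$$

Note that $N_J=N$.

**Algorithm 1** *For each $j\in[J]$, let $r_j$ be a tilt of order $k$ for $p_j$, chosen without reference to $\sigma$.*

1. *Fill $m$ positions with independent units, taking each individual with probability $1/N_0$ and each dummy with probability $\zeta\gamma/N_0$.*
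2. *For $j=1,\dots,J$ in turn, independently draw a size from $r_jb_{p_j}$ and a uniformly random set $A_j\subseteq[m]$ of that size. Overwrite the positions in $A_j$ with the $j$th dummy.*
3. *Publish the cells of the resulting units.*

If all $r_j\equiv1$, each position runs the sequential selection of Chao (1982) for a sample of size one, and the result is multinomial sampling. In general, privacy reduces to conditions in one variable.

**Theorem 1** *Algorithm 1 is a design of order $k$. Let $\eta\in[0,1]$ and $c\ge(N/N_0)^\eta/\{(1-\zeta)\gamma\}$. The design is $\epsilon$-DP if, for every $j$,*

$$r_j(x+1)\ge(1-\eta)r_j(x),\qquad 0\le x<m,\tag{4}$$

*and*

$$\sum_{a=0}^x\binom xa c^a\,r_j(x-a)\le e^\epsilon r_j(x),\qquad 0\le x\le m.\tag{5}$$

For $r_j\equiv1$, $\zeta=\eta=0$ and $c=1/\gamma$, condition (5) is exactly (2).

### 3.2 Choice of tilts

Condition (5) asks a tilt to grow quickly for large $x$. We prescribe this growth beyond a point $T$, and restore the moments by a small change up to $T$. The next theorem tells when this is possible. Its conditions involve none of $m$, $n$ and $J$.

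**Theorem 2** *Let $\delta\in(0,1/2)$, $\mu=\rho\gamma$ and $c=\delta^{-2\delta}/\{(1-\delta)\gamma\}$. Let $T\ge k$ be an integer, and let $\tau$ be a nondecreasing function on $\mathbb N_0$ with $\tau(x)=1$ for $x\le T$. Suppose that*

$$\sum_{x>T}\tau(x)|f(x)|\frac{\mu^x}{x!}\le\delta\sum_{x\le T}|f(x)|\frac{\mu^x}{x!},\qquad f\in\Pi_k,\tag{6}$$

*and*

$$\frac{1+\delta}{1-\delta}\sum_{a=0}^x\binom xa c^a\,\tau(x-a)\le e^\epsilon\tau(x),\qquad x\in\mathbb N_0.\tag{7}$$

*Then, for all $n$, $J$ and $m\le\rho n$, there are tilts of order $k$ for which Algorithm 1 with $\zeta=\delta$ is $\epsilon$-DP.*

These tilts satisfy $r_j(x)=\tau(x)$ for $x>T$ and $|r_j(x)-1|\le\delta$ for $x\le T$. Hence each can be found before the data are seen, by a linear program with at most $T+1$ unknowns and the $k+1$ equations (3).

## 4 Minimum Dummies

We first fix $k$ and consider a small sampling fraction.

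**Theorem 3** *Let $\gamma_k=1/(\exp(\epsilon/k)-1)$.*

*(i) If $m\ge k$, every $\epsilon$-DP mask of order $k$ has $\gamma\ge\gamma_k$.*

*(ii) For every $\gamma>\gamma_k$, there is $\rho>0$, depending only on $(k,\epsilon,\gamma)$, such that Algorithm 1 gives an $\epsilon$-DP design of order $k$ for all $n$, $J$ and $m\le\rho n$.*

*Consequently, $\Gamma_k(\epsilon,\rho)$ and $\Gamma_k^*(\epsilon,\rho)$ both tend to $\gamma_k$ as $\rho\to0$.*

Thus any dummy slightly larger than the one for $k$ independent draws supports a $k$-wise independent sample whose size is proportional to the population.

Next we fix the sampling fraction.

**Theorem 4** *For fixed $\epsilon>0$ and $\rho>0$,*

$$\lim_{k\to\infty}\frac{\Gamma_k(\epsilon,\rho)}k=\begin{cases}\dfrac1{\epsilon-2\rho},&\rho\le\epsilon/4,\\[2ex]\dfrac1{2(\sqrt\epsilon-\sqrt\rho)^2},&\epsilon/4\le\rho<\epsilon,\\[2ex]\infty,&\rho\ge\epsilon.\end{cases}\tag{8}$$

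*The finite limits are attained by Algorithm 1.*

Since $\Gamma_k$ is nondecreasing in $k$, the following is immediate.

**Corollary 1** *If $\rho<\epsilon$, then $\Gamma_k(\epsilon,\rho)$ is finite for every $k$.*

Table 1 compares (8) with $k/\epsilon$, the asymptotic cost of publishing only $k$ independent records.

Table 1: Limit of $\Gamma_k(\epsilon,\rho)/(k/\epsilon)$

| $\rho/\epsilon$ | $\to0$ | 1/10 | 1/6 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|---|---|
| Limit | 1 | 1.25 | 1.5 | 2 | 5.83 | 27.9 | $\infty$ |

The two finite branches come from the function

$$U(k,\mu)=\begin{cases}k+2\mu,&\mu\le k/2,\\ (\sqrt\mu+\sqrt{k/2})^2,&\mu\ge k/2,\end{cases}\tag{9}$$

which is defined for positive real arguments and is homogeneous of degree one. Asymptotically, $U(k,\mu)$ is the farthest point to which a polynomial factor of degree $k$ can move the mass of a Poisson distribution with mean $\mu$. A tail can be altered beyond this point without affecting $k$ moments, while privacy requires it to be altered beyond about $\epsilon\gamma$. Accordingly, the finite limits in (8) equal $1/\kappa$, where $\kappa$ solves $U(\kappa,\rho)=\epsilon$.

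A general mask may inspect the attributes, for instance by adding noise to the frequencies and post-processing them. For moderate sampling fractions, this freedom does not change the limit.

**Theorem 5** *Fix $\epsilon>0$ and $\rho>0$, and let $\kappa^*$ be the unique positive solution of*

$$U(\kappa,\rho)-(\sqrt\rho-\sqrt\kappa/2)_+^2=\epsilon.\tag{10}$$

*Then $\liminf_{k\to\infty}\Gamma_k^*(\epsilon,\rho)/k\ge1/\kappa^*$. In particular, if $\rho\le\epsilon/6$, then*

$$\lim_{k\to\infty}\frac{\Gamma_k^*(\epsilon,\rho)}k=\frac1{\epsilon-2\rho}.$$

Theorem 1 can also be applied directly to a finite problem. We take the setting of Table 2 of Hoshino (2023).

**Proposition 2** *Let $m=n=J=10^6$ and $\epsilon=7$. Then Algorithm 1 gives an $\epsilon$-DP design of order two with $\gamma=0.1$.*

This $\gamma$ is chosen for easy verification and is not optimized. Table 2 sets it beside Hoshino's values. Overwriting has more bias than quasi-multinomial sampling, but it has exactly the multinomial covariance matrix. In comparison, Hoshino reports that quasi-multinomial sampling inflates variances by the factor 3.98 when $m=N=1000$.

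Table 2: Private sampling with $m=n=J=10^6$, $\epsilon=7$ and $n_j=10000$

| | Multinomial | Overwriting | Quasi-multinomial |
|---|---|---|---|
| Order | $10^6$ | 2 | 1 |
| $\gamma$ | 142857 | .1 | .00248 |
| $\mathrm E(m_j)$ | 1.07 | 9091.0 | 9975.2 |

## 5 Concluding Discussion

Overdispersion is not needed to keep dummies bounded when the sampling fraction is at most $\rho<\epsilon$. The dependence that privacy demands can be kept out of any prescribed number of moments, at a cost asymptotically linear in that number.

Two cautions apply in practice. First, the sample imitates simple random sampling from $\pi$, and not from the original population. The resulting bias of a proportion is a known affine one, and it is small if $J\gamma$ is small relative to $n$. Second, order $k$ guarantees moments. It does not assert that the whole sample is close to a multinomial one in total variation.

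Two problems remain open. The minimum dummies are determined here in the limits $\rho\to0$ and $k\to\infty$, but not at a fixed pair $(k,\rho)$. Also, for general masks with $\rho>\epsilon/6$, the lower bound of Theorem 5 lies below (8), and we do not know whether it can be attained.

## Appendix—Proofs

### Proof of Theorem 1

For $S\subseteq[m]$ with $|S|=a\le k$, (3) gives

$$\mathrm P(S\subseteq A_j)=\frac{\mathrm E\,(|A_j|)_a}{(m)_a}=p_j^a.$$

Hence any $k$ positions belong to $A_j$ independently with probability $p_j$, and so they evolve independently throughout the algorithm. Since $1-p_j=N_{j-1}/N_j$, induction shows that after stage $j$ a position holds a given individual with probability $1/N_j$. It holds the $l$th dummy with probability $\gamma/N_j$ for $l\le j$, and $\zeta\gamma/N_j$ for $l>j$. Taking $j=J$ proves that the design has order $k$.

For privacy, fix an individual $i$, a population $\sigma$ and an output $y$. Put $j=\sigma(i)$. Let $H$ be the event that $i$ is absent from the final units. The probability $\mathrm P(Y=y,H)$ does not depend on the cell of $i$. Hence (1) follows once we show, under $\sigma$, that

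$$\mathrm P(Y=y)\le e^\epsilon\,\mathrm P(Y=y,H).\tag{11}$$

Let $Z'_1,\dots,Z'_m$ be the units just before stage $j$. Fix a position $s$, and condition on the initial units at the other positions and on $A_l\setminus\{s\}$ for all $l<j$. The initial unit at $s$ and the events $\{s\in A_l\}$ remain independent. With $x=|A_l\setminus\{s\}|$, the conditional probability of $s\notin A_l$ is

$$\frac{r_l(x)}{r_l(x)+o_lr_l(x+1)}\le\frac1{1+(1-\eta)o_l}\le(1+o_l)^{-(1-\eta)}=\Big(\frac{N_{l-1}}{N_l}\Big)^{1-\eta},$$

by (4) and concavity. Therefore

$$\mathrm P\big(Z'_s=i\mid (Z'_t)_{t\ne s}\big)\le\frac1{N_0}\Big(\frac{N_0}{N_{j-1}}\Big)^{1-\eta}=\frac{(N_{j-1}/N_0)^\eta}{N_{j-1}}\le c\,o_j.\tag{12}$$

Now condition on $A_{j+1},\dots,A_J$, which are independent of $(Z',A_j)$, and let $O$ be their union. We may assume that they produce $y$ on $O$, since otherwise both sides of (11) vanish conditionally. Call $D\subseteq[m]$ admissible if $y_s=j$ for all $s\in D\setminus O$. Let $E_D$ be the event that, for every $s\notin D\cup O$, the unit $Z'_s$ differs from $i$ and lies in cell $y_s$.

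The event $\{Y=y\}$ is the disjoint union, over admissible $D$ and $B\subseteq D\setminus O$, of

$$\{A_j=D\setminus B\}\cap\{Z'_s=i\text{ for all }s\in B\}\cap E_D.\tag{13}$$

Here $B$ is the set of positions at which $i$ survives to the end. Let $x=|D|$ and $a=|B|$. The event $E_D$ concerns only positions outside $D$, so we can apply (12) once for each position in $B$. The probability of (13) is thus at most

$$\mathrm P(A_j=D\setminus B)(c\,o_j)^a\,\mathrm P(E_D)=\mathrm P(A_j=D)\,\mathrm P(E_D)\,c^a\frac{r_j(x-a)}{r_j(x)}.$$

By (5), the sum over $B$ is at most $e^\epsilon\mathrm P(A_j=D)\mathrm P(E_D)$. This is $e^\epsilon$ times the probability of (13) with $B=\emptyset$. The events with $B=\emptyset$ make up $\{Y=y\}\cap H$, which proves (11). □

### Proof of Theorem 2

Fix $j$ and write $b=b_{p_j}$. If $m\le T$, take $r_j\equiv1$. Otherwise put $\omega(x)=b(x)x!/\mu^x$. Since $mo_j\le m\gamma/n\le\mu$, we have $\omega(x+1)/\omega(x)=(m-x)o_j/\mu\le1$. Multiplying (6) by $\omega(T)$ therefore yields

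$$\sum_{T<x\le m}\tau(x)|f(x)|b(x)\le\delta\sum_{x\le T}|f(x)|b(x),\qquad f\in\Pi_k.$$

As $T\ge k$, we can regard $\Pi_k$ as a subspace of $L^1(\{0,\dots,T\},b)$. On this subspace, the linear functional

$$f\mapsto-\sum_{T<x\le m}(\tau(x)-1)f(x)b(x)$$

has norm at most $\delta$. By the Hahn–Banach theorem, it equals $\sum_{x\le T}h(x)f(x)b(x)$ for some $h$ with $|h|\le\delta$. Set $r_j=1+h$ for $x\le T$ and $r_j=\tau$ for $x>T$. Then (3) holds.

In both cases $(1-\delta)\tau\le r_j\le(1+\delta)\tau$. Hence (7) implies (5), and the monotonicity of $\tau$ implies (4) with $\eta=2\delta$. Finally, $\zeta=\delta$ gives $N/N_0\le1/\delta$, so $c$ meets the requirement of Theorem 1. □

### Proof of Theorem 3

(i) The event $Y_1=\dots=Y_k=1$ has probability $\pi_1^k$. Comparing neighboring populations with $n_1=1$ and $n_1=0$ gives $(1+1/\gamma)^k\le e^\epsilon$.

(ii) We apply Theorem 2. Since $c\to1/\gamma$ as $\delta\to0$, we can fix $\delta$ such that

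$$\frac{1+\delta}{1-\delta}(1+c)^k\le e^\epsilon.$$

Let $T=k$ and $\tau(x)=K^{x-k}x!/k!$ for $x>k$, where $K\ge1$. Then (7) holds for $x\le k$.

For $x>k$ and $1\le a\le x$, the ratio $(x)_a\tau(x-a)/\tau(x)$ equals $K^{-a}$ if $x-a\ge k$, and $k!/\{(x-a)!K^{x-k}\}$ otherwise. In both cases it is at most $k!/K$. Hence

$$\sum_{a=0}^x\binom xa c^a\frac{\tau(x-a)}{\tau(x)}\le1+\frac{k!\,(e^c-1)}K.$$

Fix $K$ so large that this is at most $(1+c)^k$. Then (7) holds for all $x$.

Let $\|f\|=\max_{x\in\{0,\dots,k\}}|f(x)|$. Lagrange interpolation gives $|f(x)|\le Cx^k\|f\|$ for $f\in\Pi_k$ and $x>k$, where $C$ depends only on $k$. As $\mu\to0$, the left side of (6) is therefore $O(\mu^{k+1})\|f\|$, uniformly in $f$. The right side is at least $\delta\|f\|\mu^k/k!$ for $\mu\le1$. Thus (6) holds when $\rho=\mu/\gamma$ is small enough. □

### Proof of Theorem 4: upper bound

The following lemma locates the mass of a polynomial times a Poisson weight. The density in its proof is the equilibrium density of Gross and Witten (1980); see also Baik et al. (1999, Section 4).

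**Lemma 1** *Let $f\in\Pi_k$, $\mu>0$, $S=\sum_{x\ge0}|f(x)|\mu^x/x!$ and $\beta=U(k,\mu)-\mu$. Then, for all $x\in\mathbb N_0$ and $R\ge1$,*

$$|f(x)|\frac{\mu^x}{x!}\le S\,R^{\beta-x}e^{\mu(R-1)}.$$

*Proof.* Assume $f\ne0$, and let $\Phi(z)=\sum_xf(x)(\mu z)^x/x!$. Expanding $f$ in falling factorials shows that $\Phi(z)=e^{\mu z}P(z)$ with $P\in\Pi_k$. Also $|\Phi|\le S$ on the unit circle.

Put $a=k/(2\mu)$. On $[-\pi,\pi]$ define

$$\psi(\theta)=\begin{cases}(k+2\mu\cos\theta)/(2\pi),&a\ge1,\\ (2\mu/\pi)\cos(\theta/2)\sqrt{(a-\sin^2(\theta/2))_+},&a<1.\end{cases}$$

In both cases $\psi\ge0$, $\int\psi=k$ and $k/2+\pi\max\psi=\beta$. Let $\Sigma$ be the support of $\psi$, regarded as a subset of the unit circle. Consider the continuous function

$$V(z)=\int\log|z-e^{i\theta}|\,\psi(\theta)\,d\theta+\mu\,\mathrm{Re}\,z.$$

We claim that $V$ equals a constant $v$ on $\Sigma$, and is at most $v$ on the whole circle.

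If $a\ge1$, the expansion $\log|e^{i\varphi}-e^{i\theta}|=-\sum_{l\ge1}\cos(l(\varphi-\theta))/l$ gives $V=0$ on the circle. If $a<1$, put $s=\sin(\theta/2)$ and $t=\sin(\varphi/2)$. Then $|e^{i\varphi}-e^{i\theta}||e^{i\varphi}-e^{-i\theta}|=4|t^2-s^2|$. Since $\psi$ is even,

$$V(e^{i\varphi})=k\log2+\mu+k\Big\{\frac2{\pi a}\int_{-\sqrt a}^{\sqrt a}\log|t-s|\sqrt{a-s^2}\,ds-\frac{t^2}a\Big\}.$$

By the classical formula for the potential of the semicircle law, the expression in braces is constant for $t^2\le a$ and no larger for other real $t$ (Saff and Totik, 1997, Section IV.5). This proves the claim.

The function $\log|\Phi|-V=\log|P|-\int\log|z-e^{i\theta}|\psi(\theta)\,d\theta$ is subharmonic off $\Sigma$. It is bounded above near infinity because $\deg P\le k$. On $\Sigma$ it is at most $\log S-v$. By the maximum principle, $|\Phi|\le Se^{V-v}$ everywhere.

For $z=Re^{i\varphi}$ with $R>1$,

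$$R\frac{\partial V}{\partial R}=\int\Big(\frac12+\frac{R^2-1}{2|z-e^{i\theta}|^2}\Big)\psi(\theta)\,d\theta+\mu R\cos\varphi\le\beta+\mu R,$$

since $\int(R^2-1)|z-e^{i\theta}|^{-2}d\theta=2\pi$. Hence $V(z)\le v+\beta\log R+\mu(R-1)$. Cauchy's estimate for the coefficients of $\Phi$ completes the proof. □

The function $U(\kappa,\rho)$ increases strictly and continuously from $\rho$ to $\infty$ as $\kappa$ runs over $(0,\infty)$. For $\rho<\epsilon$, the solution of $U(\kappa,\rho)=\epsilon$ is the reciprocal of (8). It thus suffices to verify the conditions of Theorem 2 for $\gamma=k/\kappa$ and all large $k$, whenever $U(\kappa,\rho)<\epsilon$.

Choose $\xi$ with $U(\kappa,\rho)<\xi<\epsilon$. Put $T=\lceil\xi\gamma\rceil$, so that $T>U(k,\mu)\ge k$, and let

$$\tau(x)=\frac{x!}{T!\,T^{x-T}},\qquad x>T.$$

Then $\tau(x)/\tau(x-1)=\max(1,x/T)$ for all $x\ge1$. Hence $(x)_a\tau(x-a)\le T^a\tau(x)$, and the sum in (7) is at most $e^{cT}\tau(x)$. As $k\to\infty$, $cT$ tends to $\xi\delta^{-2\delta}/(1-\delta)$. Thus (7) holds for a small fixed $\delta$ and all large $k$.

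For (6), let $\Delta=T-U(k,\mu)=T-\beta-\mu$. Both $\mu/k$ and $\Delta/k$ have positive limits. For $x\ge T$, Lemma 1 with $R=(x-\beta)/\mu$ gives $|f(x)|\mu^x/x!\le Se^{-I(x)}$, where

$$I(x)=(x-\beta)\log\frac{x-\beta}\mu-(x-\beta)+\mu.$$

The derivative $I'(x)=\log((x-\beta)/\mu)$ is increasing. So, for $x\ge T$,

$$\frac{\tau(x+1)e^{-I(x+1)}}{\tau(x)e^{-I(x)}}\le\frac{x+1}T\cdot\frac\mu{x-\beta}\le\frac{T+1}T\cdot\frac\mu{T-\beta}\le\frac{\mu+1}{\mu+\Delta}.$$

The last bound has a limit less than one. Moreover, $I(T)=(\mu+\Delta)\log(1+\Delta/\mu)-\Delta\to\infty$. Consequently the left side of (6) is $o(1)S$, uniformly in $f\in\Pi_k$. Since $\tau\ge1$, the sum on the right side is $(1-o(1))S$. Hence (6) holds for all large $k$. □

### Proofs of the lower bound in Theorem 4 and of Theorem 5

Let $f$ be a nonzero polynomial that is nonnegative on $\mathbb N_0$. Writing $\mathrm E_\mu$ for expectation over a Poisson variable $X$ with mean $\mu$, define

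$$M_f(\mu)=\frac{\mathrm E_\mu[Xf(X)]}{\mathrm E_\mu f(X)}.$$

**Lemma 2** *Let $k\ge2$, and let $f$ and $g$ be nonzero polynomials, nonnegative on $\mathbb N_0$, with $\deg f\le k-1$ and $\deg g\le k/2$. Suppose that $\epsilon$-DP masks of order $k$ with dummy $\gamma$ exist for all $n$, $J$ and $m\le\rho n$. Then*

$$\{M_f(\rho\gamma)-M_g(\rho\gamma+\rho)\}\log(1+1/\gamma)\le\epsilon.\tag{14}$$

*If they are designs of order $k$, then also*

$$M_f(\rho\gamma)\log(1+1/\gamma)\le\epsilon+\rho+\log e_h(-\rho),\tag{15}$$

*where $h$ is the largest even integer not exceeding $k/2$, and $e_h(u)=\sum_{a=0}^hu^a/a!$.*

*Proof.* Take $J=2L+1$, $n=L^2$ and $m=\lfloor\rho n\rfloor$. We let $L\to\infty$ with $k$ and $\gamma$ fixed, so that $m/N\to\rho$. Consider a population with a set $I_0$ of $L$ empty cells, a set $I_1$ of $L$ cells of frequency one, and all other individuals in the last cell.

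Relabel the individuals and the cells by independent uniform permutations before applying the mask, and undo the relabeling afterwards. This preserves privacy, order $k$, and the property of being a design of order $k$. After this symmetrization, moving the individual of cell $j\in I_1$ to cell $l\in I_0$ changes the law of $\vec m$ to that of $\vec m^{jl}$, the vector with entries $j$ and $l$ exchanged. Hence $\mathrm E\Psi(\vec m)\le e^\epsilon\mathrm E\Psi(\vec m^{jl})$ for every $\Psi\ge0$.

Let $w$ be a positive function on $\mathbb N_0$. For $t=0,1$, put

$$F_t=\frac1L\sum_{j\in I_t}f(m_j),\qquad G_t=\frac1L\sum_{j\in I_t}w(m_j),\qquad w_{\max}=\max_{l\in I_0}w(m_l).$$

Take $\Psi(\vec m)=f(m_j)w(m_l)/G_1(\vec m^{jl})$ and average over $(j,l)\in I_1\times I_0$. The average of $\Psi(\vec m^{jl})$ is exactly $F_0$. Since $G_1(\vec m^{jl})\le G_1+w_{\max}/L$, we obtain

$$\mathrm E[F_1Q]\le e^\epsilon\,\mathrm EF_0,\qquad Q=\frac{G_0}{G_1+w_{\max}/L}.$$

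Write $\hat f_t=\mathrm E_{\rho(\gamma+t)}f(X)$, and similarly for other functions. By order $k$, $\mathrm EF_t\to\hat f_t$. Also $\mathrm EF_1^{k/(k-1)}$ is bounded, by Jensen's inequality and the boundedness of $\mathrm Em_j^k$ for $j\in I_1$. So $F_1$ is uniformly integrable. Therefore, for any constant $q>0$,

$$\mathrm P(Q\ge q)\to1\quad\text{implies}\quad q\hat f_1\le e^\epsilon\hat f_0.\tag{16}$$

*General masks.* Take $w=g+\alpha$ with a constant $\alpha>0$. The first two moments of $G_t$ are expectations of polynomials of degree at most $k$, so they take their multinomial values. It follows that $G_t\to\hat w_t$ in mean square. Moreover, $\mathrm Ew_{\max}^2\le\sum_{l\in I_0}\mathrm Ew(m_l)^2=O(L)$. Thus $Q\to\hat w_0/\hat w_1$ in probability. Using (16) and letting $\alpha\to0$ gives

$$\frac{\hat f_1}{\hat f_0}\cdot\frac{\hat g_0}{\hat g_1}\le e^\epsilon.\tag{17}$$

*Designs.* Take $w(x)=z^x$ with $0<z<1$. Let $W_i$ and $D_j$ be the numbers of times that individual $i$ and dummy $j$ are drawn. Put

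$$u=\frac1n\sum_{i=1}^nz^{W_i},\qquad v=\frac1J\sum_{j=1}^Jz^{D_j}.$$

Given the outcome of the original design, the vectors $(W_i)$ and $(D_j)$ are permuted uniformly and independently. Hence the conditional means of $G_0$ and $G_1$ are $v$ and $uv$. Their conditional variances are at most $1/L$, since the summands lie in $[0,1]$ and are nonpositively correlated.

By Jensen's inequality, $v\ge z^{\sum_jD_j/J}$, where the exponent has mean $m\gamma/N\le\rho\gamma$. So $1/v$ is bounded in probability. As $w_{\max}\le1$, we conclude that $1/Q-u\to0$ in probability.

Since $h$ is even, Taylor's theorem gives $z^W\le\sum_{a=0}^h\binom Wa(z-1)^a$ for $W\in\mathbb N_0$. For $a\le k/2$, the first two moments of $n^{-1}\sum_i\binom{W_i}a$ take their multinomial values, so this average tends to $\rho^a/a!$ in mean square. Therefore $1/Q\le e_h(\rho(z-1))+o_{\mathrm P}(1)$. Using (16) and letting $z\to0$ gives

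$$\hat f_1/\hat f_0\le e^\epsilon e_h(-\rho).\tag{18}$$

Finally, the likelihood ratio of the two Poisson laws is $e^{-\rho}(1+1/\gamma)^x$. Jensen's inequality thus yields

$$\frac{\hat f_1}{\hat f_0}\ge e^{-\rho}(1+1/\gamma)^{M_f(\rho\gamma)},\qquad\frac{\hat g_0}{\hat g_1}\ge e^{\rho}(1+1/\gamma)^{-M_g(\rho\gamma+\rho)}.$$

Substitution in (17) and (18) proves (14) and (15). □

**Lemma 3** *Let $k\to\infty$, and let $\mu/k$ tend to a positive finite limit. Then there are $f$ and $g$ as in Lemma 2 with*

$$M_f(\mu)=U(k,\mu)+o(k),\qquad M_g(\mu)=(\sqrt\mu-\sqrt k/2)_+^2+o(k).$$

*Proof.* The Charlier polynomials $C_i$, orthonormal under $\mathrm E_\mu$ and with positive leading coefficients, satisfy

$$xC_i=\sqrt{\mu(i+1)}\,C_{i+1}+(i+\mu)C_i+\sqrt{\mu i}\,C_{i-1};$$

see Chihara (1978). For an integer $d\to\infty$ with $d\le k$, put $\ell=\lfloor\sqrt d\rfloor$ and $q_\pm=\sum_{i=d-\ell+1}^d(\pm1)^iC_i$. Then

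$$M_{q_\pm^2}(\mu)=\frac1\ell\Big\{\sum_{i=d-\ell+1}^d(i+\mu)\pm2\sum_{i=d-\ell+2}^d\sqrt{\mu i}\Big\}=(\sqrt\mu\pm\sqrt d)^2+o(k).$$

For $g$, take $q_-^2$ with $d=\lfloor\min(\mu,k/4)\rfloor$.

For $f$, take $d=\lfloor\min(\mu,(k-1)/2)\rfloor$, $s=k-1-2d$ and $f(x)=(x)_s\,q_+(x-s)^2$. This polynomial has degree $k-1$ and is nonnegative on $\mathbb N_0$. The identity $\mathrm E_\mu[(X)_s\phi(X-s)]=\mu^s\mathrm E_\mu\phi(X)$ gives

$$M_f(\mu)=s+M_{q_+^2}(\mu)=k-2d+(\sqrt\mu+\sqrt d)^2+o(k)=U(k,\mu)+o(k).\qquad\square$$

Suppose that $\liminf_k\Gamma_k/k$ is finite, and write it as $1/\kappa$. It is positive by Theorem 3(i). Along a subsequence, choose feasible dummies $\gamma$ with $k/\gamma\to\kappa$. The right side of (15) tends to $\epsilon$, because $e_h(-\rho)\to e^{-\rho}$. Lemma 3 and the homogeneity of $U$ then give

$$U(\kappa,\rho)\le\epsilon.$$

This is impossible for $\rho\ge\epsilon$. For $\rho<\epsilon$, it says that $1/\kappa$ is at least the right side of (8). Theorem 4 follows.

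For $\Gamma_k^*$, the same argument with (14) gives

$$U(\kappa,\rho)-(\sqrt\rho-\sqrt\kappa/2)_+^2\le\epsilon.$$

The left side increases strictly and continuously from $0$ to $\infty$ in $\kappa$, so $\kappa\le\kappa^*$. If $\rho\le\epsilon/6$, then $\epsilon-2\rho\ge4\rho$, and hence $\kappa^*=\epsilon-2\rho$. Together with $\Gamma_k^*\le\Gamma_k$ and Theorem 4, this proves Theorem 5. □

### Proof of Proposition 2

We use Theorem 1 with $\zeta=0$, $\eta=1$ and $c=11$, so that (4) is automatic. Here $1/11\le mp_j\le1/10$ and $c\,mo_j\le1.1$.

Define $q(x)=\alpha3^{2-x}$ for $2\le x\le m$. Choose $\alpha$, $q(1)$ and $q(0)$ in turn so that $q$ has second factorial moment $m(m-1)p_j^2$, mean $mp_j$ and total mass one. Since $\sum_{x\ge2}x(x-1)3^{2-x}=27/4$, we have $\alpha>0.0012$. Also

$$0.08<mp_j-(mp_j)^2\le q(1)\le0.1,\qquad 0.9\le q(0)\le1.$$

Thus $r_j=q/b_{p_j}$ is a tilt of order two.

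Because $b_{p_j}(x)/b_{p_j}(x-a)\le(mo_j)^a/(x)_a$, condition (5) follows from

$$\sum_{a=0}^x\frac{1.1^a}{a!}\,\frac{q(x-a)}{q(x)}\le e^7.$$

The left side is less than 15 for $x\le1$. For $x\ge2$, separate the terms $a=x-1$ and $a=x$, and use $3.3^a/a!<6$ for all $a$. The left side is then at most

$$e^{3.3}+\frac{0.1\times6}{3\alpha}+\frac6{9\alpha}<750<e^7.\qquad\square$$
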